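# NEAR-OPTIMAL (s,S) POLICIES UNDER LEARNING: POLYNOMIAL TIME FOR EVERY FIXED DISCOUNT FACTOR BELOW ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the computation of inventory policies for a firm that learns about demand and pays a fixed cost per order. Other costs are linear, shortages are backlogged, delivery is immediate, demands have bounded second moments, and the firm can simulate its own forecasts. For every fixed discount factor below one, we construct a randomized history-dependent (s,S) rule whose expected cost is within ε of the minimum, in units of a one-period cost scale. The number of samples and arithmetic operations per period is polynomial in 1/ε, with a degree that depends only on the discount factor. The result covers Dirichlet process priors and arbitrarily correlated demand. Without a fixed cost, discounting is not needed: for a fixed critical ratio, the work is polynomial in 1/ε and the horizon. With a fixed cost and no discounting, no simulation method achieves such a bound for all correlated demand processes.

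## 1. INTRODUCTION

A firm that learns about demand must treat its beliefs as part of the state of its inventory problem. For certain parametric families, beliefs are summarized by one statistic, and a change of scale removes even that (Scarf [1959, 1960a], Azoury [1985]). Larson, Olson and Sharma [1991] replace the parametric family by a Dirichlet process and allow a fixed order cost. They show that a history-dependent (s,S) rule is optimal, but their dynamic program has an entire distribution in its state. They close by asking for a reduction of this state space or, failing that, for implementable policies with bounded losses in the spirit of Lovejoy [1990]. Behind both questions is a more basic one: can a firm with non-parametric beliefs act nearly optimally with a polynomial amount of computation?

Later work gives partial answers. Fully polynomial approximation schemes exist when demands are independent, which rules out learning (Halman et al. [2009], Halman, Orlin and Simchi-Levi [2012]). For correlated demand, cost-balancing policies come within a factor of two of the optimum without a fixed cost (Levi et al. [2007]) and a factor of three with one (Levi and Shi [2013]). These guarantees do not require discounting, but they do not approach one. Under discounting, sparse sampling attains any accuracy $\epsilon$, with work $(1/\epsilon)^{O(\log(1/\epsilon))}$ (Kearns, Mansour and Ng [2002]). The closest result to ours is that of Beck et al. [2023], whose recursive multilevel method is polynomial in $1/\epsilon$ when the number of actions is fixed. Its degree grows with that number. Since the grid of order quantities must be refined as $\epsilon$ falls, their bound is not polynomial for inventory problems.

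This paper gives a polynomial bound for every fixed discount factor below one. The method does not reduce or discretize the space of beliefs. It only simulates future demands, and its work does not depend on the dimension of the prior.

Section 2 describes the model. Section 3 constructs the policy and states the main theorem. The sampling scheme is that of Beck et al. What is new is a modified ordering operator, which uses the (s,S) structure to keep the estimation error from oscillating as a function of the inventory level. The error can then be averaged down at all inventory levels at once.

Sections 4 and 5 examine the role of discounting. Without a fixed cost, the risk of a shortage acts as a discount factor. The undiscounted problem can then be approximated in time polynomial in $1/\epsilon$ and the horizon, for each fixed ratio of holding to shortage cost. With a fixed cost this fails for general correlated demand, and we prove an exponential lower bound on the number of simulations. The same bound shows that the degree in the main theorem must grow as the discount factor approaches one.

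Section 6 concludes. All proofs are in the Appendix.

## 2. THE INVENTORY MODEL AND THE SIMULATION OF BELIEFS

Periods are indexed by $t=1,\dots,T$, where $T\le\infty$. The firm begins period $t$ with inventory $x_t$ and raises it at once to a level $y_t\ge x_t$. An order costs $K\ge0$ plus $c$ per unit. Demand $D_t\ge0$ is then observed, and $x_{t+1}=y_t-D_t$. Each unit held at the end of the period costs $h>0$, and each unit backlogged costs $p$, where $0\le c<p$. The discount factor is $\beta\in(0,1]$, with $\beta<1$ if $T=\infty$. The *loss* of a policy is its expected discounted cost minus the minimum over all non-anticipating policies.

The firm's information at the start of period $t$ is $I_t$, which may be the whole history. Given the past, the law of $(D_t,I_{t+1})$ depends only on $(t,I_t)$ and is not affected by orders. A *call* to the simulator at $(t,I)$ returns an independent draw from this law. Our policies have no other access to the demand process. *Work* means the number of calls, comparisons and arithmetic operations on real numbers. We assume that

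$$E[D_t^2]\le\sigma^2\quad\text{for all }t,$$

and we measure losses in units of

$$\Lambda=K+(h+p)\sigma .$$

The leading example is the model of Larson, Olson and Sharma.

**Fact 1 (Ferguson [1973], Blackwell and MacQueen [1973]).** *Let demands be independent draws from an unknown distribution that has a Dirichlet process prior with parameter $\alpha$. Given $D_1,\dots,D_n$, the next demand has distribution $(\alpha+\sum_{i\le n}\delta_{D_i})/(\alpha(\mathbb R_+)+n)$. Unconditionally, every demand has distribution $\alpha/\alpha(\mathbb R_+)$.*

In this example a call either repeats an earlier demand or draws from the initial forecast, and $\sigma^2$ is the second moment of that forecast.

It is convenient to absorb $c$ into the other costs. Put $h_t=h+(1-\beta)c$ and $p_t=p-(1-\beta)c$ for $t<T$. If $T$ is finite, put $h_T=h+c$ and $p_T=p-c$. Replacing $(c,h,p)$ by $(0,h_t,p_t)$ changes the cost of every policy by the same amount, so losses are unchanged. Note that $h_t+p_t=h+p$. Define

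$$L_t(y)=h_ty^++p_ty^-,\qquad \bar h_t=\sum_{j=t}^T\beta^{j-t}h_j,\qquad (\mathcal MG)(x)=\min\Big\{G(x),\,K+\inf_{y\ge x}G(y)\Big\}.$$

The minimum cost $U_t\ge0$ of the transformed problem satisfies

$$G_t(y,I)=E\big[L_t(y-D_t)+\beta U_{t+1}(y-D_t,I_{t+1})\mid I_t=I\big],\qquad U_t=\mathcal MG_t, \tag{2.1}$$

with $U_{T+1}=0$ if $T$ is finite.

**Fact 2 (Scarf [1960b]).**¹ *Each $G=G_t(\cdot,I)$ is continuous and $K$-convex, and tends to infinity in both directions. Let $U=\mathcal MG$ and $W=K+\min G$, and let $s$ be the smallest solution of $G(s)=W$. Then $G$ is non-increasing on $(-\infty,s]$, $U=W$ on $(-\infty,s]$, and $U=G$ on $[s,\infty)$. In particular, $G-U$ is non-negative and non-increasing.*

For any policy, let $\Delta_t=K1_{\{y_t>x_t\}}+G_t(y_t,I_t)-U_t(x_t,I_t)$. Summing (2.1) along the policy and using $U_t\ge0$ gives

$$\text{loss}\le\sum_t\beta^{t-1}E[\Delta_t]. \tag{2.2}$$

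## 3. A POLYNOMIAL-TIME (s,S) POLICY UNDER DISCOUNTING

In this section $\beta<1$ and $\gamma=1-\beta$.

Multilevel Monte Carlo (Heinrich [1998], Giles [2008]) writes an expectation as a sum of successively smaller corrections and spends fewer samples on the smaller ones. Its recursive form is polynomial if averaging a constant number of samples reduces the error by a constant factor. For random functions under the supremum norm $\|\cdot\|_\infty$ this is false in general. We therefore keep track of how often a function oscillates.

For a bounded function $f$ on $\mathbb R$ and an integer $n\ge1$, define

$$|f|_n=\|f\|_\infty+\sup\sum_{i=1}^n|f(b_i)-f(a_i)|,\qquad u_n(f)=\sup\sum_{i=1}^n\big(f(b_i)-f(a_i)\big).$$

Both suprema are over $a_1\le b_1\le a_2\le\dots\le b_n$. For a random function $X$, put

$$[\![X]\!]=\sup_n\big(E|X|_n^2/n\big)^{1/2}.$$

**LEMMA 1.**² *Let $X_1,\dots,X_M$ be random functions that are bounded, continuous and constant near $-\infty$, with $[\![X_1]\!]<\infty$. Suppose they are independent and identically distributed given a $\sigma$-field $\mathcal G$, and that $M$ is a fourth power. Then*

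$$\Big[\!\Big[\frac1M\sum_{i=1}^M\big(X_i-E[X_i\mid\mathcal G]\big)\Big]\!\Big]\le110\,M^{-1/8}\,[\![X_1]\!].$$

The operator $\mathcal M$ does not increase errors in the supremum norm, but it may create oscillations. We therefore carry two estimates of $G$. The first, $\hat G$, is passed through $\mathcal M$. The second, $\tilde G$, is passed through a modified operator. Let $\hat S$ be the smallest minimizer of $\hat G$, and set

$$\hat W=K+\hat G(\hat S),\qquad \psi(x)=\Big(\min_{y\le\min(x,\hat S)}\tilde G(y)-\hat W\Big)^+,\qquad \hat U=\mathcal M\hat G,\qquad \tilde U=\tilde G-\psi. \tag{3.1}$$

The function $\psi$ estimates the gain from ordering, $G-U$, and it is non-increasing by construction. If both estimates equal $G$, then $\hat U=\tilde U=U$. Define

$$Q(f)=\max\{\sup f^+,\,u_1(f)\},\qquad P_n(f)=u_n(f)+\sup f^-.$$

**LEMMA 2.** *Let $G$ and $U$ be as in Fact 2. Let $\hat G$ and $\tilde G$ be continuous functions at bounded distance from $G$. Put $e=\|\hat G-G\|_\infty$, $g=\tilde G-G$ and $f=\tilde U-U$. Then, for all $n$,*

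$$\|\hat U-U\|_\infty\le e,\qquad Q(f)\le Q(g)+2e,\qquad P_n(f)\le P_n(g)+3Q(g)+4e.$$

These inequalities are triangular, with ones on the diagonal. Any discount factor below one therefore makes all three errors decay.

We now define the estimation procedure. Fix $m=\lceil10^6\gamma^{-3}\rceil^8$. At $(t,I)$, the procedure of level $k$ returns two functions, $\hat U^k$ and $\tilde U^k$. At level zero both equal $\bar h_tx^+$. In period $T+1$ both are zero at every level. Otherwise there are three steps.

*Step 1.* For each $l=0,\dots,k-1$, make $m^{k-l}$ calls at $(t,I)$. For each result $(D,I')$, run the procedure of level $l$ at $(t+1,I')$. If $l\ge1$, also run the procedure of level $l-1$ there. All runs use fresh randomness. For the levels $j$ that were run, form

$$Y_j(y)=L_t(y-D)+\beta\tilde U^j(y-D).$$

Also let $Y_{-1}(y)=L_t(y)+\beta\bar h_{t+1}y^+$, which is not random.

*Step 2.* Write $\mathrm{av}_l$ for the average over the $l$-th group of calls, and put

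$$\tilde G^k=Y_{-1}+\sum_{l=0}^{k-1}\mathrm{av}_l\,(Y_l-Y_{l-1}).$$

Define $\hat G^k$ by the same formula from the same runs, with one change: in the last group, $Y_{k-1}$ is formed from $\hat U^{k-1}$ in place of $\tilde U^{k-1}$.

*Step 3.* Obtain $\hat U^k$ and $\tilde U^k$ from $\hat G^k$ and $\tilde G^k$ by (3.1).

All these functions are piecewise linear and are stored exactly.

The *level-$k$ policy* runs the procedure afresh in each period at $(t,I_t)$. It computes the minimizer $\hat S$ of $\hat G^k$ and the smallest $\hat s$ with $\hat G^k(\hat s)=\hat W$. It orders up to $\hat S$ if $x_t<\hat s$, and otherwise does not order.

**THEOREM 3.** *Let $\beta<1$, $0<\epsilon\le1/2$ and $k=\lceil(2/\gamma)\ln(4/(\epsilon\gamma^4))\rceil$. For every demand process of Section 2, every $K\ge0$, every $T\le\infty$ and every initial inventory, the level-$k$ policy has loss at most $\epsilon\Lambda$. Its work per period is at most*

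$$\Big(\frac1{\gamma\epsilon}\Big)^{C\gamma^{-1}\ln(2/\gamma)},$$

*where $C$ is an absolute constant.*

The policy does not need to know $\sigma$. The bound on its work does not involve $K$, $c$, $h$, $p$, the horizon or the demand process.

**COROLLARY 4.** *Fix $\beta<1$. Consider a Dirichlet process prior whose initial forecast has second moment $\sigma^2<\infty$ and can be sampled. There is a randomized history-dependent (s,S) rule whose Bayes cost is within $\epsilon\Lambda$ of the minimum. Its work per period is polynomial in $1/\epsilon$, uniformly in the prior and in the number of past observations. If the minimum cost $V_1$ of the one-period problem is positive, a Bayes cost of at most $1+\epsilon$ times the minimum is attained with work polynomial in $1/\epsilon$ and $\Lambda/V_1$.*

## 4. LINEAR ORDERING COSTS WITHOUT DISCOUNTING

When $K=0$, the firm can want to order only if the chance of a shortage at its present inventory is at least $h/(h+p)$. A shortage is followed by an order, which erases the effect of the marginal unit. Each occasion on which the marginal unit raises a real decision therefore ends its influence with a probability bounded away from zero. This takes the place of discounting.

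**THEOREM 5.** *Let $K=0$, $T<\infty$, $0<\beta\le1$ and $0<\epsilon\le1/2$. Put $\rho=h/(h+p)$, and suppose the bound $\sigma$ is known. There is a randomized order-up-to policy that has loss at most $\epsilon\Lambda$ for every demand process of Section 2. Its work per period is at most*

$$\Big(\frac T{\rho\epsilon}\Big)^{C\rho^{-1}\ln(2/\rho)},$$

*where $C$ is an absolute constant.*

## 5. A LOWER BOUND WITH FIXED COSTS

Theorem 5 does not extend to $K>0$, even when holding and shortage costs are equal.

**THEOREM 6.**³ *There is an absolute constant $C$ with the following property. For each integer $k\ge2$ there are $K,T\le k^C$ and a finite family of demand processes, with demands at most $k^C$. Let $c=0$, $h=p=1$, $x_1=1$ and $1-k^{-C}\le\beta\le1$. Then every randomized policy that makes at most $2^k/k^C$ calls per period has loss at least $1/4$ for some process in the family.*

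The theorem counts only calls, so it rests on no assumption from complexity theory. It rules out work polynomial in $T$ and $1/\epsilon$ when $\beta=1$. It also rules out work polynomial in $1/\gamma$ and $1/\epsilon$ when $\beta<1$.

More precisely, let $d(\beta)$ be the best exponent for which work $(1/(\gamma\epsilon))^{d(\beta)}$ suffices in Theorem 3 for all $\epsilon\le1/2$. Apply Theorem 6 with $k=\lfloor\gamma^{-1/C}\rfloor$ and $\epsilon=1/(5\Lambda)$. The two theorems give, for some absolute $a>0$ and all small $\gamma$,

$$\gamma^{-a}\le d(\beta)\le C\gamma^{-1}\ln(2/\gamma).$$

## 6. CONCLUDING REMARKS

At a fixed discount factor below one, the non-parametric Bayesian inventory problem can be solved to any accuracy in polynomial time, with no reduction of its state space. This is a statement about rates of growth. The constants in our procedure are far too large for direct use, and we have not tried to optimize them.

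One case remains open. The processes in Theorem 6 include advance information about demand and are not exchangeable. We do not know whether the undiscounted problem with a fixed cost has a polynomial scheme under a Dirichlet process prior. By Theorem 6, such a scheme would have to use more about the prior than the ability to simulate it.

## APPENDIX: PROOFS

Throughout, $\|\cdot\|_2$ is the $L^2$ norm of a real random variable.

**Proof of Lemma 1.** We first approximate one function $f$ of the stated kind by step functions. Fix $j\ge1$ and suppose $f\ne0$. Start with the value of $f$ near $-\infty$ and move to the right. Reset the step function to the current value of $f$ whenever the two differ by $2|f|_j/j$. If there were $j$ resets, they would give $|f|_j\ge2|f|_j$. The resulting function $f^{(j)}$ therefore has fewer than $j$ jumps, and

$$\|f-f^{(j)}\|_\infty\le2|f|_j/j,\qquad |f^{(j)}|_n\le|f|_j\quad\text{for all }n.$$

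Put $f^{(j)}=0$ if $f=0$ or $j=0$.

Normalize so that $[\![X_1]\!]=1$, and fix $n$. Let $\varepsilon_i$ be independent random signs. Since $|\cdot|_n$ is a supremum of linear functionals, the usual symmetrization, applied given $\mathcal G$, yields

$$\Big\|\,\big|\textstyle\sum_i(X_i-E[X_i\mid\mathcal G])\big|_n\Big\|_2\le2\,\Big\|\,\big|\textstyle\sum_i\varepsilon_iX_i\big|_n\Big\|_2 .$$

Let $A=M^{1/4}$, $j_1=\lfloor n/A\rfloor$ and $j_2=nA$. Write

$$X_i=X_i^{(j_1)}+g_i+\big(X_i-X_i^{(j_2)}\big),\qquad g_i=X_i^{(j_2)}-X_i^{(j_1)}.$$

For the first term, $|\cdot|_n$ has $L^2$ norm at most $\sqrt{j_1}\le\sqrt{n/A}$. For the third term, the inequality $|f|_n\le3n\|f\|_\infty$ gives the bound $6\sqrt{n/A}$. Summed over $i$, these two terms contribute at most $7\sqrt n\,M^{7/8}$.

The middle term satisfies

$$\big\|\,\|g_i\|_\infty\big\|_2\le5\sqrt{A/n}.$$

Indeed, if $j_1\ge1$, the left side is at most $2/\sqrt{j_2}+2/\sqrt{j_1}$, and $j_1\ge n/(2A)$. If $j_1=0$, it is at most $2/\sqrt{j_2}+1$, and $n<A$.

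Now condition on the $X_i$. The function $H=\sum_i\varepsilon_ig_i$ is constant on each of at most $2MnA$ intervals, which do not depend on the signs. Let $H_1,H_2,\dots$ be its values on these intervals. In the definition of $|H|_n$, discard each pair $a_i,b_i$ that lies in a single interval. Every interval then contains at most two of the remaining endpoints. Hence $|H|_n$ is at most three times the sum of the $2n$ largest $|H_j|$. By Hölder's inequality,

$$|H|_n\le3(2n)^{5/6}\Big(\sum_jH_j^6\Big)^{1/6}.$$

Averaging over the signs gives $E_\varepsilon H_j^6\le15(\sum_i\|g_i\|_\infty^2)^3$. Therefore

$$\big\|\,|H|_n\big\|_2\le6n(15MA)^{1/6}\cdot5\sqrt{MA/n}\le48\sqrt n\,M^{5/6}.$$

The total is at most $2(7+48)\sqrt n\,M^{7/8}$. Divide by $M\sqrt n$. //

**Proof of Lemma 2.** The first inequality holds because $\mathcal M$ is monotone and commutes with the addition of constants. We also have $|\hat W-W|\le e$ and

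$$U(a)\le K+G(\hat S)\le\hat W+e\quad\text{for }a\le\hat S.$$

We use three observations.

(i) We have $f=g+(G-U)-\psi$, and $G-U$ is non-increasing. So for $a\le b$,

$$f(b)-f(a)\le g(b)-g(a)+\psi(a)-\psi(b).$$

(ii) If $a\le\hat S$ and $\psi(a)>0$, then $\tilde U(a)\ge\hat W$. Hence $f(a)\ge-e$.

(iii) For any $b$, let $b^\circ$ be the smallest point at which $\tilde G$ equals $\hat W+\psi(b)$. This point exists and satisfies $b^\circ\le\min(b,\hat S)$, because $\tilde G$ is continuous and tends to infinity on the left. Moreover, $\psi(b^\circ)=\psi(b)$ and $\tilde U(b^\circ)=\hat W$. If $\psi(a)>\psi(b)$, then $a<b^\circ$, so (ii) applies to $a$.

*The bound on $Q$.* If $b\ge s$, then $f(b)\le g(b)$. If $b<s$, then $f(b^\circ)=\hat W-W\le e$, and (i) gives $f(b)\le e+g(b)-g(b^\circ)$. Thus $\sup f\le Q(g)+e$.

Now let $a\le b$. If $\psi(a)=\psi(b)$, then $f(b)-f(a)\le Q(g)$ by (i). Otherwise $f(a)\ge-e$, so $f(b)-f(a)\le Q(g)+2e$. This proves the second inequality.

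*The bound on $u_n$.* Take $n$ non-overlapping intervals $[a,b]$. They are of three kinds.

Case 1: $b\le s$. If $\psi(a)=\psi(b)$, the increment of $f$ is at most that of $g$. Otherwise $a<b^\circ\le b$ and $f(a)\ge\hat W-W=f(b^\circ)$, so the increment is at most $g(b)-g(b^\circ)$. In either event it is bounded by an increment of $g$ within $[a,b]$.

Case 2: $a\ge s$. By (i), these increments exceed those of $g$ by at most $\psi(s)-\psi(\infty)$ in total. This amount is zero if $s\ge\hat S$. Otherwise it is at most $(\tilde G(s)-\hat W)^+\le Q(g)+e$.

Case 3: $a<s<b$. There is at most one such interval, and its increment is at most $Q(g)+2e$.

Hence $u_n(f)\le u_n(g)+2Q(g)+3e$.

*The bound on $f^-$.* We always have $f\ge g-\psi$. If $x\le\hat S$, then either $\psi(x)=0$ or (ii) applies. If $x>\hat S$, then $\psi(x)\le(\tilde G(\hat S)-\hat G(\hat S))^+\le Q(g)+e$. So $\sup f^-\le\sup g^-+Q(g)+e$. Adding this to the bound on $u_n$ proves the third inequality. //

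**Proof of Theorem 3.** By induction, all the estimates are continuous and piecewise linear. The functions $\hat G^k$ and $\tilde G^k$ have slope $-p_t$ near $-\infty$ and slope $\bar h_t$ near $+\infty$. For $\hat U^k$ and $\tilde U^k$ these slopes are $0$ and $\bar h_t$.

The functionals $\|\cdot\|_\infty$, $Q$ and $P_n$ are subadditive, positively homogeneous and invariant under shifts of the argument. They satisfy

$$\max\{\|f\|_\infty,Q(f)\}\le|f|_1,\qquad P_n(f)\le|f|_n\le2P_n(f)+2Q(f). \tag{A.1}$$

For the last inequality, note that the total decrease of $f$ over $n$ intervals is at most $\sup f-\inf f$ plus its total increment over the gaps between them.

Below, an estimate for period $t$ is evaluated at the random state $I_t$. Expectations cover both this state and the simulation. A call at $(t,I_t)$ returns a state distributed as $I_{t+1}$, so bounds that are uniform in $t$ apply to the recursive runs. Define

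$$e_k=\sup_t\big\|\,\|\hat G^k-G_t\|_\infty\big\|_2,\qquad q_k=\sup_t\big\|Q(\tilde U^k-U_t)\big\|_2,\qquad r_k=\sup_{t,n}n^{-1/2}\big\|P_n(\tilde U^k-U_t)\big\|_2 .$$

For $k=0$, define $e_0$ using $\hat U^0-U_t$. Put $B=\Lambda/\gamma^2$ and $\theta=1-\gamma/2$.

*Level zero.* Let $\mu_j=E[D_t+\dots+D_j\mid I_t]$ and

$$\Theta=K+(h+p)\sum_{j\ge t}\beta^{j-t}\mu_j .$$

Then $\|\Theta\|_2\le B$. By Fact 2, $U_t(x)=G_t(\max(x,s))$. Induction in (2.1), followed by a limit if $T=\infty$, now shows that $U_t$ is non-increasing on $(-\infty,0]$ and that $U_t(x)-\bar h_tx$ is non-increasing. Further,

$$U_t(-\infty)\le K+U_t(0),\qquad U_t(0)\le\sum_j\beta^{j-t}p_j\mu_j,\qquad U_t(x)\ge\bar h_tx-\sum_j\beta^{j-t}h_j\mu_j .$$

The second bound is the cost of never ordering. The third holds because orders can only raise inventory. It follows that both the supremum norm and the total variation of $U_t(x)-\bar h_tx^+$ are at most $\Theta$. Hence $e_0\le B$, $q_0\le B$ and $r_0\le2B$.

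For a call with result $(D,I')$, let $Y_*(y)=L_t(y-D)+\beta U_{t+1}(y-D,I')$. Its conditional mean is $G_t$, and we have just shown that $[\![Y_0-Y_*]\!]\le2B$. The function $Y_0-Y_{-1}$ moves monotonically from $p_tD$ to $-\bar h_tD$, and $p_t+\bar h_t\le(h+p)/\gamma$. Thus

$$[\![Y_{-1}-Y_*]\!]\le4B. \tag{A.2}$$

*The error recursion.* Write $E_t$ for expectation given $I_t$, and put

$$Z_k=\sum_{l=0}^{k-2}(\mathrm{av}_l-E_t)(Y_l-Y_{l-1})+(\mathrm{av}_{k-1}-E_t)(Y_*-Y_{k-2}).$$

The conditional means in this sum telescope to $G_t-Y_{-1}$. Therefore

$$\tilde G^k-G_t=\beta\,\mathrm{av}_{k-1}\big[(\tilde U^{k-1}-U_{t+1})(\cdot-D)\big]+Z_k,$$

$$\hat G^k-G_t=\beta\,\mathrm{av}_{k-1}\big[(\hat U^{k-1}-U_{t+1})(\cdot-D)\big]+Z_k.$$

The same $Z_k$ appears in both lines, and it is formed from the estimates $\tilde U^l$ alone. Let $z_k=\sup_t[\![Z_k]\!]$. Lemma 2 and (A.1) give

$$\begin{aligned}
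e_k&\le\beta e_{k-1}+z_k,\\
q_k&\le\beta q_{k-1}+z_k+2e_k,\\
r_k&\le\beta r_{k-1}+z_k+3(\beta q_{k-1}+z_k)+4e_k.
\end{aligned}\tag{A.3}$$

We claim that

$$e_k\le2B\gamma^{-1}\theta^k,\qquad q_k\le10B\gamma^{-2}\theta^k,\qquad r_k\le78B\gamma^{-3}\theta^k. \tag{A.4}$$

This holds at level zero. Suppose it holds below level $k$. By (A.1) and (A.2),

$$[\![Y_l-Y_*]\!]\le176B\gamma^{-3}\theta^l\quad\text{for }-1\le l<k.$$

Since $\theta\ge1/2$, the function averaged in group $l$ of $Z_k$ has norm at most $528B\gamma^{-3}\theta^l$. It is bounded, continuous and constant near $-\infty$. Lemma 1 and the choice of $m$ give

$$z_k\le110\cdot528\,B\gamma^{-3}\theta^k\sum_{j\ge1}(2m^{-1/8})^j\le B\theta^k .$$

For any $b\ge0$ we have $\beta(2b/\gamma)\theta^{k-1}+b\theta^k\le(2b/\gamma)\theta^k$. Apply this to the three lines of (A.3) in turn, with $b=B$, $b=5B/\gamma$ and $b=39B/\gamma^2$. This proves (A.4).

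*The loss.* Let $e=\|\hat G^k-G_t\|_\infty$ in a given period. If $x_t<\hat s$, then $\hat U^k(x_t)=K+\hat G^k(\hat S)$, so $\Delta_t\le2e$. If $x_t\ge\hat s$, then Fact 2 and the equality $\hat U^k(\hat s)=\hat G^k(\hat s)$ give

$$\Delta_t=(G_t-U_t)(x_t)\le(G_t-U_t)(\hat s)\le2e.$$

By (2.2), the loss is at most $2e_k/\gamma\le4\Lambda\gamma^{-4}\theta^k\le\epsilon\Lambda$.

*The work.* Let $N_k$ bound the total number of calls and linear pieces generated by a run of level $k$. Under addition of functions, the numbers of pieces at most add. The operations in (3.1) multiply them by at most a constant. Hence

$$N_k\le C_1\sum_{l<k}m^{k-l}(N_l+N_{l-1}),$$

where $N_0$ and $N_{-1}$ are constants. It follows that $N_k\le(C_2m)^k$ for $k\ge1$. The work, including the sorting of breakpoints, is $O(N_k^2)$. Finally, $\ln m=O(\ln(2/\gamma))$ and $k=O(\gamma^{-1}\ln(1/(\gamma\epsilon)))$. //

**Proof of Corollary 4.** Let $I_t$ be the list of past demands. Fact 1 supplies the simulator and shows that $E[D_t^2]=\sigma^2$. A simulated state consists of the stored list and at most $k$ further demands. A call selects one entry of that list or draws from the initial forecast. Theorem 3 now gives the first claim. Since costs are non-negative, the minimum Bayes cost is at least $V_1$. The second claim follows on replacing $\epsilon$ by $\min\{1/2,\epsilon V_1/\Lambda\}$. //

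**Proof of Theorem 5.** Normalize so that $h+p=1$, and assume $\sigma>0$. Then $0<p_t\le1-\rho$. For $\xi=(t,x,I)$, let $F(\xi)=\Pr(D_t\le x\mid I_t=I)$. Let $g(\xi)$ be the right derivative at $x$ of the convex function $G_t(\cdot,I)$. By (2.1),

$$g(\xi)=F(\xi)-p_t+\beta E[g(\xi')^+],\qquad \xi'=(t+1,\,x-D_t,\,I_{t+1}),$$

with $g=0$ after the horizon. Thus $-1\le g\le T$, and $g<0$ when $x<0$. Also, $g(\xi)<0$ is possible only if $F(\xi)<1-\rho$.

*Excursions.* Put $\eta=\rho/8$. To *test* $\xi$, make fresh calls there, and *flag* it if the observed frequency of $\{D\le x\}$ is below $1-6\eta$. By Hoeffding's inequality, $O(\eta^{-2}\ln(1/\delta))$ calls ensure two things. A state with $F<1-8\eta$ goes unflagged with probability at most $\delta$. A state with $F>1-4\eta$ is flagged with probability at most $\delta$.

An *excursion* from $\xi_0=\xi$ simulates states $\xi_1,\xi_2,\dots$ without ordering and tests each one. It stops at the first $\nu\ge1$ at which inventory is negative, the horizon has passed, or the state is flagged. In the first two events, $g(\xi_\nu)^+=0$ and we set all its estimates to zero. The probability of ending otherwise is at most $F(\xi)$. Let $R$ be the sum of $\beta^j(1_{\{D\le x\}}-p_{t+j})$ over the steps $j<\nu$, where $x$ and $D$ are the inventory and demand at step $j$. Then $|R|\le T$, and iterating the recursion gives

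$$g(\xi)=E\big[R+\beta^\nu g(\xi_\nu)^+\big]+E\sum_{0<j<\nu}\beta^jg(\xi_j)^- .$$

The last term lies in $[0,T\delta]$, since only wrongly unflagged states contribute to it.

*Estimating the derivative.* In this proof let $m=\lceil(48/\eta)^2\rceil$, $\theta=1-3\eta$ and $B=T/\eta$. Put $\hat g_0=0$ and

$$\hat g_k(\xi)=\mathrm{av}_0R+\sum_{l=1}^{k-1}\mathrm{av}_l\,\beta^\nu\big(\hat g_l(\xi_\nu)^+-\hat g_{l-1}(\xi_\nu)^+\big).$$

Here $\mathrm{av}_l$ averages over $m^{k-l}$ independent excursions, with independent recursive runs. Given a final level $k^*$, choose $\delta$ so that $T\delta(1+B)=\eta B\theta^{k^*}/2$. We claim that, for $k\le k^*$ and all $\xi$,

$$\|\hat g_k(\xi)-g(\xi)\|_2\le(F(\xi)+\eta)B\theta^k .$$

This is clear for $k=0$. Suppose it holds below $k$. The mean of $\hat g_k(\xi)$ is $E[R+\beta^\nu\hat g_{k-1}(\xi_\nu)^+]$. An excursion ends at a flagged state with $F>1-4\eta$ with probability at most $T\delta$. So the bias is at most

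$$T\delta+B\theta^{k-1}\big(\theta F(\xi)+T\delta\big)\le\big(F(\xi)+\eta/2\big)B\theta^k .$$

The variable averaged in group $l$ has $L^2$ norm at most $6B\theta^l$. So the standard deviation is at most

$$6B\theta^k\sum_{j\ge1}(2/\sqrt m)^j\le\eta B\theta^k/2 .$$

This proves the claim. Counting as in Theorem 3, an $L^2$ error of $\zeta\le1/2$ is attained with work $(T/(\rho\zeta))^{O(\rho^{-1}\ln(2/\rho))}$.

*Choosing the order-up-to level.* The smallest minimizer $S\ge0$ of $G_t$ satisfies $\Pr(D_t\ge S\mid I_t)\ge\rho$. Hence $E[S^2]\le\sigma^2/\rho$. Put $H=\sigma T/(\epsilon\rho)$. Since $g\ge-1$, restricting the minimization to $[0,H]$ costs at most

$$E(S-H)^+\le E[S^2]/(4H)\le\epsilon\sigma/(4T)$$

in expectation.

Let $\zeta=\epsilon^2\rho/(10T^2)$, and divide $[0,H]$ into $\lceil(T+1)/\zeta\rceil$ equal cells. Estimate $g$ at each grid point with $L^2$ error $\zeta$, and estimate $G_t(x)-G_t(0)$ on the grid by Riemann sums. Since $g$ is monotone with range in $[-1,T]$, the largest error has expectation at most $2H\zeta$. Let $\hat S$ be the grid point with the smallest estimate. Restricting to the grid costs at most another $H\zeta$, so

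$$E[G_t(\hat S)-\min G_t]\le5H\zeta+\epsilon\sigma/(4T)\le\epsilon\sigma/T .$$

By Fact 2, the choice $y_t=\max(x_t,\hat S)$ has $\Delta_t\le G_t(\hat S)-\min G_t$. Now apply (2.2). //

**Proof of Theorem 6.** We describe a game that is hard to play from samples and then embed it in an inventory problem. Until the last step, $\beta=1$.

*Step 1: the game.* Take a prime $q$ with $2k+1\le q\le4k+2$, and work modulo $q$. Consider a tree of depth $k$ in which each internal node has one child for each non-zero residue $r$. The root has a uniformly distributed *value*. Each internal node has an independent uniform *slope*. If a node has value $v$ and slope $a$, its child $r$ has value $v+ar$.

The values of any fixed set of fewer than $2^d$ leaves below a node of height $d$ are independent of that node's value. This is trivial for $d=0$. For $d\ge1$, at most one child has $2^{d-1}$ or more of these leaves below it. By induction, the leaves below the other children have a law that does not depend on those children's values. The value of the remaining child is uniform whatever the value of its parent, because $r\ne0$. This proves the assertion.

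It follows that the root value remains uniform after fewer than $2^k$ adaptive inspections of leaves. Indeed, each transcript says only that a particular set of leaves has particular values.

The game has $J=k+1$ stages. Independent uniform non-zero residues $r_1,\dots,r_k$ select a path down the tree. At stage $j$ the player knows $r_1,\dots,r_{j-1}$ and names a pair $\nu_j=(v_j,a_j)$. At stage $J$ the player is also told the value of the selected leaf. The penalty $A_j(\nu_{j-1},\nu_j)$ is zero for $j=1$. For $j\ge2$ it is zero if $v_j=v_{j-1}+a_{j-1}r_{j-1}$ and, when $j=J$, $v_J$ equals the leaf value. Otherwise it is one.

A player who knows the tree avoids all penalties by naming the true values and slopes. On the other hand, if $v_j$ is wrong, at most one $r_j$ makes $v_j+a_jr_j$ right. So a player who inspects fewer than $2^k$ leaves before naming $\nu_1$ avoids all penalties with probability at most

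$$\frac1q+\Big(1-\frac1q\Big)\frac k{q-1}\le0.6. \tag{A.5}$$

Put $N=q^2$, identify pairs with the integers $0,\dots,N-1$, and set $\nu_0=0$.

*Step 2: ordinary demand.* Below, "poly" denotes a quantity bounded by a fixed polynomial in $N$ that does not involve the integers $B$ and $L$. We take $B$ to be twice a sufficiently large power of $N$, and $L$ to be a sufficiently larger power. Put $R=2N+1$ and $K=2LR$. An integer $\kappa\le\text{poly}$ is chosen in Step 3.

We describe cumulative demand. By *supply* we mean initial inventory plus cumulative orders. Apart from ordering costs, a period costs the absolute difference between supply and cumulative demand.

Stage $j$ consists of a *ramp* of $N$ periods followed by a *plateau* of $2L$ periods. Thus $T=J(N+2L)$. In ramp period $u$, cumulative demand is $(j-\tfrac12)B+\kappa+b_u$, where $b_u=u$ for $u<N$ and $b_N=N^2+N$. On the plateau it is $jB$ for $L$ periods and then $jB+2N$ for $L$ periods. At the start of stage $j$ the firm learns what the player learns, and so it knows $A_j$.

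For $0\le\tau\le N$ and $0\le i\le2N$, define

$$f(\tau,i)=\sum_{u\le\tau}(2b_u-i),\qquad \mu(i)=\min_\tau f(\tau,i).$$

Then $-N^2\le\mu(i)\le0$ and $f(N,i)\ge\mu(i)+2N^2$. For $\tau<N$,

$$f(\tau,2\nu+1)-\mu(2\nu+1)=(\tau-\nu)^2 .$$

Set $H_j(N,i)=0$. For $\tau<N$, set

$$H_j(\tau,i)=-\mu(i)1_{\{j<J\}}+\begin{cases}A_j(\tau,\nu)&\text{if }i=2\nu+1,\\1&\text{if }i\text{ is even.}\end{cases}$$

*Step 3: disruptions.* For $0\le z\le R+2N$, let $\lambda_z(i)=\min\{|z-i|,R\}$ on $\{0,\dots,2N\}$. For $z\le2N$ we have

$$\lambda_z(i)+\lambda_0(i)=2(i-z)^++z,\qquad \lambda_{R+z}(i)=R-(i-z)^+ .$$

In particular, $\lambda_{R+2N}$ is the constant $R$. Every function on $\{0,\dots,2N\}$ is a constant plus a linear combination of the functions $(i-z)^+$. After a large enough constant is added, it is therefore a non-negative combination of the $\lambda_z$. So there is one integer $\kappa\le\text{poly}$ such that, for every stage, every penalty matrix and every $u=1,\dots,N$,

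$$H_j(u-1,i)-H_j(u,i)-i+2\kappa=\sum_zw_{juz}\lambda_z(i),\qquad 0\le w_{juz}\le\text{poly}. \tag{A.6}$$

At most one *disruption* ever occurs. If none occurs before stage $j$, then one of type $(u,z)$ occurs in that stage with probability $w_{juz}/(2L)$. It is announced at the end of ramp period $u$. The ramp is completed as usual, and cumulative demand then equals $jB+z$ throughout the plateau. In any later stages it equals $(J+1)B$. The total probability of a disruption is at most $\text{poly}/L$.

Each tree defines one demand process, and these processes form our family. A call reveals the value of at most one leaf and nothing else about the tree.

We may assume that supply is always an integer. To see this, replace every supply level $Y$ by $\lfloor Y+\upsilon\rfloor$, using a single $\upsilon$ uniform on $[0,1)$. This adds no orders. It also preserves expected holding and shortage costs, because cumulative demand is an integer.

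Now fix the tree, the residues $r_j$, and the randomness of the policy and its calls. The policy's *main path* is its supply path when no disruption occurs. Call this path *regular* if it has exactly one order in each stage $j$, placed after $\tau_j\in\{0,\dots,N\}$ ramp periods, which raises supply to $jB+i_j$ with $0\le i_j\le2N$. Here $\tau_j=N$ means an order at the start of the plateau. Put $i_0=1$.

*Step 4: regular paths.* Without a disruption, the orders and plateaus of a regular path cost $J(K+2NL)$. Ramp period $u$ of stage $j$ costs

$$B/2+\kappa+b_u-i_{j-1}\quad\text{if }u\le\tau_j,\qquad B/2-\kappa-b_u+i_j\quad\text{if }u>\tau_j .$$

With a disruption $(u,z)$ in stage $j$, the total cost is at least

$$(j-1)(K+2NL)+K+K1_{\{j<J\}}+2L\lambda_z(i_j)1_{\{u>\tau_j\}} .$$

This is because the disrupted plateau and any later stages each require an order when $B$ is large. A firm that ordered before the announcement must also either order again, at cost $2LR$, or pay $2L|z-i_j|$. The bound is attainable up to ramp costs of $O(JNB)$.

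Take expectations over disruptions. Apart from terms that do not depend on the policy, and an error of at most $B\cdot\text{poly}/L$, they add the quantity (A.6), evaluated at $i_j$, to each ramp period $u>\tau_j$. The terms in $H_j$ telescope. Hence there is a number $\Gamma$, independent of the policy, such that the expected cost is at least $\Gamma+\Sigma-0.01$, where

$$\Sigma=\sum_j\big[f(\tau_j,i_{j-1})+H_j(\tau_j,i_j)\big].$$

With the best response to disruptions, the expected cost is at most $\Gamma+\Sigma+0.01$. Since $\mu(1)=0$, we can also write

$$\Sigma=\sum_j\big[f(\tau_j,i_{j-1})-\mu(i_{j-1})+H_j(\tau_j,i_j)+\mu(i_j)1_{\{j<J\}}\big].$$

Each bracket here is a non-negative integer. All of them vanish exactly when $i_j=2\nu_j+1$ and $\tau_j=\nu_{j-1}$ for a play of the game with no penalties. In particular, the *truthful* policy, which follows the true values and slopes, costs at most $\Gamma+0.01$.

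*Step 5: other paths.* Say that a supply level *serves* stage $j$ if it is within $B/4$ of $jB$. Each such level requires its own order. Consider the main path, and distinguish three cases.

- If no level serves stage $j$, its plateau costs at least $2L(B/4-2N)$. This exceeds $J(K+2NL)+2L$.
- If two or more levels serve it, the additional order costs $K\ge2NL+2L$.
- If exactly one level serves it, the plateau costs at least $2NL$. It costs at least $2NL+2L$ if that level is outside $[jB,jB+2N]$.

So the path costs at least $J(K+2NL)+2L$ unless it has exactly $J$ orders, one into each interval $[jB,jB+2N]$. That amount exceeds the cost of any regular path by at least $L$.

Suppose the path has exactly these $J$ orders but is not regular. Move each order to the nearest regular date for its stage. No period becomes more expensive in holding and shortage costs, and some plateau period becomes cheaper by at least $B-4N$. The costs of any two regular paths differ by at most poly.

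Thus, when there is no disruption, every irregular path costs at least $B/2$ more than the truthful one. Disruptions contribute at most $(\text{poly}/L)(L\cdot\text{poly})=\text{poly}$ to the expected cost of the truthful policy, and a non-negative amount to that of any policy. For large $B$, an irregular main path therefore gives an expected cost of at least $\Gamma+1$.

*Step 6: conclusion.* Read $\nu_j$ from the supply level $jB+2\nu_j+1$ in the first period of plateau $j$ on the main path. If supply is not of this form, set $\nu_j=0$. This defines a strategy for the game. For large $C$, it inspects at most $(N+1)2^k/k^C<2^k$ leaves before its first move.

By (A.5), with probability at least $0.4$ the main path is irregular or has $\Sigma\ge1$. Averaged over trees, the policy therefore costs at least $0.38$ more than the truthful policy. Hence its loss exceeds $1/3$ for some tree.

Finally, discounting multiplies the cost of any policy by a factor between $\beta^T$ and $1$. Both $T$ and the minimum cost are polynomial in $k$. So the loss remains at least $1/4$ when $\beta\ge1-k^{-C}$ and $C$ is large. //

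## NOTES

1. Demand enters Scarf's induction only through shifts and expectations, both of which preserve $K$-convexity. The argument therefore applies to any exogenous information process. Larson, Olson and Sharma [1991] use it in this way. For $T=\infty$, take the increasing limit of the finite-horizon functions. They are uniformly Lipschitz, bounded below by the one-period cost and bounded above by the cost of never ordering. The limit thus satisfies (2.1) and Fact 2. Statements about $I_t$ hold almost surely.

2. Lemma 1 is an elementary variant of the theorem of Pisier and Xu [1987] that real interpolation spaces between bounded variation and the supremum norm have non-trivial Rademacher type. The idea of working between these two norms comes from there. Our proof does not use their theorem.

3. The game in the proof combines the secret sharing of Shamir [1979], applied recursively, with the round-by-round checking of Lund et al. [1992].
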